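# The Misidentification Probability of Nonlinear Sequential Accepts and Rejects with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear Sequential Accepts and Rejects (NSAR) selects $M$ of $K$ arms using a budget $T$ and a schedule with exponent $p$. Its known error bound is vacuous at the budgets used in its own experiments. We ask how often the algorithm actually succeeds, and answer the question for fixed $M$ and large $K$. Over Gaussian instances with variance $\sigma^2$ and complexity at most $H$, the smallest success probability is
$$\min\left\{1,\frac{T-K}{2\sigma^2C_pH\log\log K}\right\}^{M/p}+o(1),$$
where $C_p$ normalizes the schedule. Success therefore grows as a power of the budget, up to a cutoff set by the law of the iterated logarithm. The same power law, with a different explicit cutoff, holds for Bernoulli arms with Beta-distributed means. There, the exponents reported to work best with fifty arms fail with probability tending to one.

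## I. Introduction

In a stochastic multi-armed bandit, a player samples arms with unknown expected rewards. In fixed-budget $M$-best-arm identification, the player has $T$ pulls and must then name the $M$ arms with the largest means. Successive Rejects [2] handles $M=1$ by discarding one arm per round. Successive Accepts and Rejects (SAR) [3] handles general $M$ by also allowing early acceptance. Building on [4], Shahrampour and Tarokh [1] introduced NSAR, whose sample size per arm is inversely proportional to the $p$-th power of the number of active arms.

The guarantee in [1] comes from a union bound over arms and rounds. It becomes informative only when $T$ exceeds a multiple of $C_pH\log K$, and the experiments in [1] use much smaller budgets. With such budgets many empirical means are badly wrong, and a useful analysis must describe which arms survive.

In this paper, we determine the limiting misidentification probability of the unmodified algorithm. Its rejection cutoffs turn out to adjust to a shortage of budget. In the worst case, NSAR performs as if it had discarded arms at random until the remaining problem became affordable. The proof rests on a leave-out identity for the cutoffs, together with an argument that excludes false acceptances on every instance.

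### A. Related Work

Much of the sharp fixed-budget theory concerns the limit $T\to\infty$ with $K$ fixed. Carpentier and Locatelli [6] showed that an unknown complexity costs a factor $\log K$ in the error exponent. Large deviations of Successive Rejects were studied in [7], its exact exponent appears in [8], and Khair and Komiyama [9] optimized its schedule. These exponents do not determine the error when it is of constant order. In that range, bounds with unoptimized constants are available for Sequential Halving [5], [10], and a many-arm limit is known for greedy sampling [11].

Iterated logarithms are familiar in the fixed-confidence setting, from Farrell [12] to the $\log\log K$ bound of Chen and Li [13] and the gap-entropy theorem of Aronow, Kallus and Lopatto [14]. Our upper bound on success borrows their device of comparing disjoint ranges of sample sizes by a change of measure. The leave-out identity is a version, for non-identical arms, of the idea behind Tukey's statistically equivalent blocks [15]. Tracking Bernoulli arms that have never failed is standard for infinitely many arms [16].

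## II. Preliminaries

**Notation:** We write $[K]=\{1,\ldots,K\}$ and $u_+=\max\{u,0\}$. The standard normal distribution function is $\Phi$. Limits are taken as $K\to\infty$ with $M$, $p>0$ and $\sigma$ fixed. The positive constants $c,C$ may change from line to line. They may depend on fixed parameters, but not on $K$, $T$ or the instance.

### A. Problem Statement

Rewards are independent, and arm $i$ has mean $\mu_i$. The $M$ arms with the largest means, assumed to form a unique set, are the *top* arms. The others are *bad*. The gap $\Delta_i$ is the distance from $\mu_i$ to the nearest mean of the opposite type. With the gaps sorted as $\Delta_{(1)}\le\cdots\le\Delta_{(K)}$, let
$$H^{\langle M\rangle}(p)=\max_{i\ge2}\frac{i^p}{\Delta_{(i)}^2},\qquad C_p=2^{-p}+\sum_{r=2}^Kr^{-p},\qquad A=\frac{T-K}{C_p}.$$

We index the rounds of NSAR by the number $j=K,K-1,\ldots,2$ of active arms and call them *stages*. Let $m$ be the number of arms still to be accepted. Stage $j$ proceeds as follows.

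1. Bring each active arm to $t_j=\lceil A/j^p\rceil$ pulls, and sort the empirical means as $y_1\ge\cdots\ge y_j$.
2. Give position $k$ the empirical gap $y_k-y_{m+1}$ if $k\le m$, and $y_m-y_k$ otherwise.
3. Deactivate the arm with the largest empirical gap, taking the largest arm index in a tie. Accept it if its empirical mean exceeds $y_{m+1}$, and reject it otherwise.

Once $m$ equals zero or the number of active arms, the remaining decisions are forced and the run stops. Let $\mathcal S$ be the event that the output is the set of top arms.

**Problem 1.** *Find the asymptotic value of the misidentification probability $1-\mathbb P(\mathcal S)$ of NSAR as a function of the budget.*

### B. Previous Performance Guarantees and Our Result

For rewards in $[0,1]$, it is shown in [1] that
$$1-\mathbb P(\mathcal S)\le2K^2\exp\left(-\frac{T-K}{8C_pH^{\langle M\rangle}(p)}\right).$$
The proof uses only sub-Gaussian tails, so it covers Gaussian rewards with $8$ replaced by $32\sigma^2$. Table I compares the known budgets on this scale.

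**Table I.** Budget $T-K$ for a fixed error level $\delta$ when $H^{\langle M\rangle}(p)\le H$.

| Algorithm | Scope | Budget | Status |
|---|---|---|---|
| NSAR [1] | all $M$ | $32\sigma^2C_pH\log(2K^2/\delta)$ | sufficient |
| Nonlinear elimination [4] | $M=1$ | $4\sigma^2C_pH\log(K/\delta)$ | sufficient |
| Sequential Halving [5] | $M=p=1$ | $O(\sigma^2H\log K\log\log K)$ | sufficient |
| NSAR (Corollary 3) | fixed $M$ | $(2+o(1))\sigma^2(1-\delta)^{p/M}C_pH\log\log K$ | necessary and sufficient |

## III. Worst-Case Performance of NSAR

The main result covers every instance of a given complexity. All proofs are in the appendix.

**Proposition 2.** *Let the rewards be Gaussian with variance $\sigma^2$. Uniformly in $T\ge2K$ and $H>0$,*
$$\inf_{\mu:\,H^{\langle M\rangle}(p)\le H}\mathbb P_\mu(\mathcal S)=\min\left\{1,\frac{T-K}{2\sigma^2C_pH\log\log K}\right\}^{M/p}+o(1).$$
*No other rule for accepting or rejecting one arm per stage, with the same schedule, improves this value by more than $o(1)$.*

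Informally, the formula arises as follows. A top arm must survive order $\log K$ doublings of its sample size. To do so reliably, it needs rejection cutoffs about $\sqrt{2\log\log K}$ standard errors below its mean. Let $q$ be the $(1/p)$-th power of the minimum in the formula. When $q<1$, the hardest instance has about $j/q$ arms within that distance at stage $j$, but only $j$ places. NSAR loses top arms and their close competitors at the same rate until a fraction $q$ is left. The cutoffs then fall to the safe level. Each top arm survives with probability about $q$, which gives $q^M$.

**Corollary 3.** *Fix $\delta\in(0,1)$ and let $H\ge K^p$, which is necessary for the class to contain an instance with means in $[0,1]$. The smallest $T\ge2K$ for which the worst-case error in Proposition 2 is at most $\delta$ satisfies*
$$T-K\sim2\sigma^2(1-\delta)^{p/M}C_pH\log\log K.$$

For example, the worst-case error of Successive Rejects ($M=p=1$) asymptotically decreases *linearly* in the budget, until it vanishes at $2\sigma^2H\log K\log\log K$. Since $\log\log K$ grows slowly, these limits should not be used as numerical approximations for small $K$.

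## IV. The Beta Setups of the Numerical Experiments

Setups 4 and 5 of [1] use Bernoulli rewards with means drawn from Beta$(2,2)$ and Beta$(5,5)$. The top means approach one, so their rewards are nearly noiseless. The iterated logarithm disappears, while the power law remains.

**Proposition 4.** *Let the rewards be Bernoulli with independent Beta$(a,b)$ means, and let $p>1/b$. Define*
$$\theta_t=\mathbb E\mu_1^t=\prod_{k=0}^{t-1}\frac{a+k}{a+b+k},\qquad h_p=\max_{t\ge1}t\,\theta_t^{\,p}.$$
*Then, averaging over the means and uniformly in $T\ge2K$,*
$$\mathbb P(\mathcal S)=(1+o(1))\min\left\{1,\frac{T-K}{C_ph_pK^p}\right\}^{M/p}.$$

The maximum exists because $\theta_t$ is of order $t^{-b}$. The experiments in [1] take $T=\lceil\sum_i\Delta_i^{-2}\rceil$. As a deterministic proxy, we use the leading term of $K\,\mathbb E\min\{(1-\mu_1)^{-2},K^{2/b}\}$. Table II evaluates Proposition 4 at this budget for the exponents tested in [1]. It involves no simulation.

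**Table II.** Success probability as $K\to\infty$.

| Means and budget | $p\in\{0.7,0.85\}$ | $p=1$ (SAR) | $p\in\{1.1,1.2,1.3\}$ |
|---|---|---|---|
| Beta$(2,2)$, $T\sim3K\log K$ | $\to1$ | $\to1$ | $\Theta\big((K^{1-p}\log K)^{M/p}\big)$ |
| Beta$(5,5)$, $T=6K$ | $\to1$ | $\sim\big(55/(6\log K)\big)^M$ | $\Theta\big(K^{-M(1-1/p)}\big)$ |

- For $1/b<p<1$, we have $C_p\sim K^{1-p}/(1-p)$. A budget of $\max\{2,\,1+h_p/(1-p)\}$ pulls per arm therefore gives vanishing error.
- For Beta$(5,5)$, the values $h_{0.7}\approx0.83$ and $h_{0.85}\approx0.66$ are below $5(1-p)$, and $h_1=6/11$. For Beta$(2,2)$, $h_1=3/5$.
- At $K=50$, exponents above one outperformed SAR in both setups [1]. Table II shows that this ranking reverses for large $K$.

## V. Conclusion

We found the limiting success probability of NSAR on worst-case Gaussian instances and on Bernoulli arms with Beta means. In both cases it is the $(M/p)$-th power of the budget, normalized by an explicit cutoff and capped at one. The results concern the NSAR schedule and make no optimality claim among all algorithms. They leave open the case of growing $M$ and the worst case over arbitrary bounded rewards.

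## VI. Appendix

Besides the Chernoff and Bernstein inequalities, we use four standard facts.

**Fact 1** (Neyman–Pearson). *For unit-variance Gaussian arms, a possibly randomized event $E$ that depends on the first $t$ rewards of each arm satisfies*
$$\mathbb P_{\mu'}(E)\le\Phi\big(\Phi^{-1}(\mathbb P_\mu(E))+\sqrt t\,\|\mu-\mu'\|_2\big).$$

**Fact 2** (Doob's inequality on geometric intervals). *For a standard Gaussian random walk $W$, $\eta\in(0,1)$, $u\ge0$ and $1\le t'\le t''$,*
$$\mathbb P\Big(\max_{t'\le t\le t''}|W_t|/\sqrt t\ge u\Big)\le C_\eta\big(1+\log(t''/t')\big)e^{-(1-\eta)u^2/2}.$$

**Fact 3** (Harris [17]). *Increasing events of independent real random variables are nonnegatively correlated.*

**Fact 4** (Daniels [18]). *Take $n$ independent samples from a continuous distribution function $F$. With probability at least $1-\epsilon$, for every $y$ at most $nF(y)/\epsilon$ of them are at most $y$.*

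We also need a one-stage version of the argument in [3].

**Lemma 5.** *Consider a stage before which no mistake has occurred. Let $R$ be the range of the true means of the active arms. If their empirical means are all within $e=R/7$ of the truth, the stage is correct.*

*Proof.* The largest empirical gap is at least $(y_1-y_j)/2\ge5e/2$. If arm $i$ is bad, it and the $m$ active top arms have empirical means at least $\hat\mu_i-2e$, so $\hat\mu_i-y_{m+1}\le2e$. Symmetrically, a top arm has $y_m-\hat\mu_i\le2e$. Neither can be deactivated on the wrong side. ∎

### Proof of Proposition 2

Rescale so that $\sigma=1$, and label the arms in decreasing order of mean. Put
$$z=\sqrt{2\log\log K},\qquad\lambda=\frac{A}{z^2H},\qquad q=\lambda^{1/p},\qquad j_0=\lceil z\rceil.$$
Take any sequence of budgets $T\ge2K$. As $H$ varies, the infimum is nondecreasing in $\lambda$, and the claimed limit increases continuously from $0$ to $1$ on $[0,1]$. It therefore suffices to prove convergence to $q^M$ for each fixed $\lambda\in(0,1]$.

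Generate all rewards in advance, and let $\hat\mu_{i,t}$ be the average of the first $t$ rewards of arm $i$. Define
$$x_i=\mu_M-\mu_i,\qquad\xi_{i,j}=\sqrt{t_j}\,(\hat\mu_{i,t_j}-\mu_i),\qquad Z_{i,j}=\xi_{i,j}-x_i\sqrt{t_j}.$$
Each $\xi_{i,j}$ is standard normal. NSAR makes the same decisions if its empirical means are replaced by the *scores* $Z_{i,j}$. Note that $t_j/t_{j'}\le2(j'/j)^p$ for $j\le j'$.

If $N\ge1$ bad arms have gap at most $y$, so does arm $M$, and hence $(N+1)^p\le Hy^2$. Since $t_j\ge A/j^p$, this gives
$$N_j(v):=\#\{i>M:x_i\sqrt{t_j}\le v\}\le\frac jq\left(\frac vz\right)^{2/p}.\tag{1}$$
Summing (1) over unit intervals, for fixed $c>0$ and all $v\ge1$ we obtain
$$\sum_{i>M}\exp\big(-c(x_i\sqrt{t_j}-v)_+^2\big)\le Cjv^{2/p}.\tag{2}$$

**Step 1: A leave-out identity.** Run an auxiliary process on the bad arms alone. At each stage $k=K,K-1,\ldots$, remove the remaining arm with the lowest score, and call that score $B_k$. Let $\mathcal P_j$ be the pool left after stage $j$, so that $|\mathcal P_j|=j-M-1$. Let $B^I$ be the cutoffs produced when a set $I$ of bad arms is withheld from the start.

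An arm *passes* a sequence $\beta$ down to stage $j$ if $Z_{i,k}>\beta_k$ for all $k\ge j$. For deterministic $\beta$, write $s_j(x;\beta)>0$ for the probability of this event when $x_i=x$. It is nonincreasing in $x$. Set $Q_j=s_j(0;B)$ and $Q_{K+1}=1$.

Suppose $|I|\le j-M-1$. By induction over the stages, $I\subseteq\mathcal P_j$ exactly when every arm of $I$ passes $B^I$ down to stage $j$. In that case $B$ and $B^I$ agree on those stages. Since $B^I$ is independent of the arms in $I$, every nonnegative function $g$ of these cutoffs satisfies
$$\mathbb E\left[g(B)\prod_{i\in I}\frac{\mathbf 1\{i\in\mathcal P_j\}}{s_j(x_i;B)}\right]=\mathbb E\,g(B^I).\tag{3}$$

Now take $|I|=j-M-1$. Given $\mathcal P_j=I$ and the rewards of all other arms, the arms of $I$ are independent, each conditioned to pass a fixed sequence. Passing is an increasing event. By Fact 3, under this conditioning,
$$\text{the events }\{\xi_{i,j}>u\},\ i\in\mathcal P_j,\text{ are independent with probabilities at least }\Phi(-u).\tag{4}$$

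**Step 2: The cutoffs spare a fraction $q$.** We claim that for fixed $\epsilon\in(0,1/5)$, large $K$ and all $j\ge j_0$,
$$\mathbb P\big(Q_j<(1-5\epsilon)q\big)\le e^{-j^{1/3}}.\tag{5}$$
The proof applies unchanged when one bad arm is withheld.

Let $v=(1+\epsilon)^{p/2}z$ and $u=(v+z)/2$. At a stage $k\ge j$, call a bad arm *near* if $x_i\sqrt{t_k}\le v$, and *far* otherwise. Let $n$ be the number of near arms in $\mathcal P_k$, and let $r=\lceil\sqrt k\rceil$. Sum (3), with $g=1$, over all sets of $r$ near arms. Using $s_k(x_i;B)\le Q_k$ and (1), we get
$$\mathbb E\left[\binom nrQ_k^{-r}\right]\le\binom{N_k(v)}r\le\frac{((1+\epsilon)k/q)^r}{r!}.$$
By Markov's inequality,
$$\mathbb P\big(Q_k\le(1-4\epsilon)q,\ n\ge(1-2\epsilon)k+r\big)\le\left(\frac{(1+\epsilon)(1-4\epsilon)}{1-2\epsilon}\right)^r\le e^{-\epsilon\sqrt k}.$$

By (2), the expected number of far arms with $Z_{i,k}\ge-u$, in the pool or not, is at most $Ckv^{2/p}e^{-(v-u)^2/2}=o(k)$. By Chernoff's inequality, this number exceeds $\epsilon k$ with probability at most $e^{-\epsilon k}$.

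Exclude these two events for all $k\ge j$, at a total cost below $e^{-j^{1/3}}$. The pool has more than $(1-\epsilon)k+r$ arms. So whenever $Q_k\le(1-4\epsilon)q$, it contains an arm with score below $-u$, and thus $B_k<-u$.

The sequence $Q_K,Q_{K-1},\ldots$ is nonincreasing. From the first stage at which it is at most $(1-4\epsilon)q$, all cutoffs down to stage $j$ are below $-u$. Consequently,
$$Q_j\ge(1-4\epsilon)q-\mathbb P\big(\min_k\xi_{M,k}\le-u\big).$$
By Fact 2, the last probability is at most $C_\eta(\log K)e^{-(1-\eta)u^2/2}$. This tends to zero for small $\eta$, because $u/z$ is a constant above one. This proves (5).

**Step 3: No bad arm builds a large lead.** Let $G_j$ be the $(M+1)$-th largest stage-$j$ score in $\mathcal P_j$, and put
$$Y_j=\max_{i>M}Z_{i,j},\qquad w_j=\max\Big\{G_j,\ \min_{i\le M}Z_{i,j}\Big\}.$$
We claim that with probability $1-o(1)$,
$$Y_j-w_j<w_j-B_j\qquad\text{for all }j\ge j_0.\tag{6}$$

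Split the stages into ranges $J\le j<2J$, with $J=j_0,2j_0,4j_0,\ldots$. Split each range into $O(1)$ blocks of consecutive stages on which $t_j$ varies by a factor of at most $1.01$. Fix a block and set $L=\sqrt{2\log J}$. Each assertion below holds throughout the block outside an event of probability $O(J^{-c})$. These probabilities sum to $o(1)$ over all blocks.

*The right side of (6) is at least $0.9L$.* Fact 2 gives $w_j\ge\min_{i\le M}Z_{i,j}\ge-0.02L$. Let $v_j$ be a median of $x_i\sqrt{t_j}$ over $\mathcal P_j$. At least $J/3$ pool arms lie weakly on each side of it.

Apply (4) to the arms with $x_i\sqrt{t_j}\le v_j$. Since $J\Phi(-0.95L)\ge J^{0.09}$, Chernoff's inequality gives
$$G_j\ge0.95L-v_j.$$
By (2), the expected number of bad arms with $\xi_{i,j}>0.02L+(x_i\sqrt{t_j}-L)_+$ is $o(J)$. By Chernoff's inequality there are fewer than $J/3$. Some pool arm with $x_i\sqrt{t_j}\ge v_j$ is therefore not among them, and so
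$$B_j\le0.02L-\min\{v_j,L\}.$$
If $v_j\le L$, use $w_j\ge G_j$. Otherwise use $w_j\ge-0.02L$. In both cases $w_j-B_j\ge0.9L$.

*The left side of (6) is at most $0.8L$.* Let $d_i$ be the value of $x_i\sqrt{t_j}$ at the first stage of the block, and let $D=\{i>M:d_i\le0.3L\}$. By Fact 2 and (2), the probability that a bad arm outside $D$ has a score above $0.75L$ during the block is at most
$$C\sum_{i>M,\ i\notin D}e^{-0.99(0.75L+d_i)^2/2}\le CL^{2/p}J^{\,1-0.99\cdot1.05^2}=O(J^{-c}).$$
If $|D|\le\sqrt J$, the arms of $D$ also stay below $0.75L$, because $0.99\cdot0.75^2>1/2$. Then $Y_j-w_j\le0.77L$.

Suppose instead that $|D|>\sqrt J$. By (1), $|D|\le CJL^{2/p}$, so Fact 2 gives $Y_j\le1.05L$. We show that many arms of $D$ remain in the pool. Let $k$ be the last stage of the block. Choose $n=\lceil\sqrt J\rceil$ arms of $D$, and for each set
$$V_i=\frac{\mathbf 1\{i\in\mathcal P_k,\ Q_k\ge q/2\}}{s_k(x_i;B)}.$$
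On $\{Q_k\ge q/2\}$, Fact 1 gives
$$s_k(x_i;B)\ge\Phi\big(\Phi^{-1}(q/2)-0.303L\big)\ge J^{-0.1},$$
so $V_i\le J^{0.1}$. By (3) and (5), we have $1-e^{-J^{1/3}}\le\mathbb EV_i\le1$, and $\mathbb EV_iV_{i'}\le1$ for $i\ne i'$. Hence
$$\operatorname{Var}\Big(\sum_iV_i\Big)\le nJ^{0.1}+2n^2e^{-J^{1/3}}.$$
Chebyshev's inequality gives $\sum_iV_i\ge n/2$, so at least $J^{0.4}/2$ arms of $D$ stay in the pool throughout the block. Since $J^{0.4}\Phi(-0.6L)\ge J^{0.03}$, property (4) gives $G_j\ge0.6L-0.303L$. Thus $Y_j-w_j\le0.76L$, which completes the proof of (6).

**Step 4: The lower bound on success.** Suppose that (6) holds and that all top arms pass $B$ down to stage $j_0$. We show by induction over the stages $j\ge j_0$ that, until it stops, NSAR makes no mistake and keeps all of $\mathcal P_j$ active. Write $y_1\ge\cdots\ge y_j$ for its active scores. The arm attaining $B_j$ is active, so $y_j\le B_j$.

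A rejected arm has score $y_j$, so it is neither a top arm nor a member of $\mathcal P_j$. Suppose a bad arm is accepted. It leads the $m$ active top arms, so $y_{m+1}\ge\min_{i\le M}Z_{i,j}$. Also $y_{m+1}\ge G_j$, since $\mathcal P_j$ is active. The acceptance rule then gives
$$2w_j\le y_m+y_{m+1}\le y_1+y_j\le Y_j+B_j,$$
contradicting (6). This completes the induction.

For the remaining stages, put $v=\sqrt\lambda\,z$. By (2), outside an event of probability at most $Cj_0^2v^{2/p}e^{-v^2/98}=o(1)$,
$$|\xi_{i,j}|\le\tfrac17\max\{v,x_i\sqrt{t_j}\}\qquad\text{for all }i\text{ and all }j<j_0.$$
If the run is correct so far and has not stopped, both types of arm are active. Their range $R$ is then at least every active gap. In particular, $R\ge x_i$ for each active arm, and $R\ge\Delta_{(j)}\ge v/\sqrt{t_j}$. Lemma 5 shows that the stage is correct.

Given $B$, the top arms pass independently, each with probability at least $Q_{j_0}$. By (5), uniformly over the class,
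$$\mathbb P(\mathcal S)\ge\mathbb EQ_{j_0}^M-o(1)\ge(1-5\epsilon)^Mq^M-o(1).$$

**Step 5: The matching upper bound.** Take $x_i=0$ for $i\le M$ and $x_i=(i^p/H)^{1/2}$ for $i>M$. This instance has $H^{\langle M\rangle}(p)=H$. Consider any decision rule on the NSAR schedule. Relabeling the arms uniformly at random makes it symmetric and does not lower its worst-case success probability.

Let $U_j$ be the set of arms not rejected by the end of stage $j$. These sets are nested and satisfy $|U_j|\le j+M$. The set $U_j$ depends only on the first $t_j$ rewards of each arm and on the rule's randomization.

Since $T\ge2K$, we have $A\ge K^{\min\{p,1\}/2}$ for large $K$. Fix $c\in(0,1/4)$ so small that $t_j\sim A/j^p$ uniformly for $j\le K^{2c}$. Put $\rho=\lceil\log K\rceil$. The events $\{1\in U_{\rho j}\setminus U_j\}$ are disjoint as $j$ runs over powers of $\rho$. Hence some $j\in[K^c,K^{2c}/\rho]$ satisfies
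$$\mathbb P(1\in U_{\rho j}\setminus U_j)\le\frac{C\log\log K}{\log K}=\Phi\big(-(1+o(1))z\big).\tag{7}$$
Let $n=\lfloor(1-\epsilon)j/q\rfloor$, so that $x_n\sqrt{t_j}\sim(1-\epsilon)^{p/2}z$.

For $i\le n$, permute the means by giving $\mu_1$ to arm $i$ and $\mu_{k+1}$ to each arm $k<i$. The squared distance from the original mean vector is at most
$$x_n^2+x_n\max_{k<n}(x_{k+1}-x_k)=(1+o(1))x_n^2.$$
By symmetry, arm $i$ satisfies (7) in the permuted instance. Fact 1 then shows that in the original instance
$$\max_{i\le n}\mathbb P(i\in U_{\rho j}\setminus U_j)=o(1).\tag{8}$$

Next, let $I\subseteq[n]$ have $M$ elements. Exchanging the means on $I\setminus[M]$ with those on $[M]\setminus I$ moves the mean vector by at most $\sqrt{2M}\,x_n$. Moreover, $x_n\sqrt{t_{\rho j}}=O(z\rho^{-p/2})=o(1)$. Symmetry, Fact 1 and (8) give
$$\mathbb P(\mathcal S)\le\mathbb P([M]\subseteq U_{\rho j})\le\mathbb P(I\subseteq U_{\rho j})+o(1)\le\mathbb P(I\subseteq U_j)+o(1).$$
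Averaging over $I$ yields
$$\mathbb P(\mathcal S)\le\binom{j+M}M\Big/\binom nM+o(1)=\left(\frac q{1-\epsilon}\right)^M+o(1).$$
Letting $\epsilon\downarrow0$ in Steps 4 and 5 proves both assertions. ∎

### Proof of Corollary 3

Each of the $K$ terms of $C_p$ is at least $K^{-p}$, so $C_pH\ge K$. Every fixed positive multiple of $C_pH\log\log K$ therefore eventually exceeds $2K$. The claim follows from the uniformity in Proposition 2, since $\min\{1,\lambda\}^{M/p}$ crosses $1-\delta$ only at $\lambda=(1-\delta)^{p/M}$. ∎

### Proof of Proposition 4

Here the arms keep their original labels. Let $n=\min\{K,(A/h_p)^{1/p}\}$, so that $n\ge K^c$. We must show that $\mathbb P(\mathcal S)\sim(n/K)^M$. Fix a small $\epsilon>0$ and put
$$n^-=\lfloor(1-\epsilon)n\rfloor,\quad n^+=\min\{K,\lceil(1+\epsilon)n\rceil\},\quad\gamma=1-\frac1{pb},\quad\bar t=\lceil(\log K)^{2/\gamma}\rceil.$$
Let $t^*$ attain the maximum defining $h_p$. A stage $j$ with $t_j=t$ satisfies
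$$j\ge(A/t)^{1/p}\ge n(h_p/t)^{1/p}\ge n\theta_t.\tag{9}$$

Call an event *negligible* if its probability decays faster than every power of $K$. Such events do not affect the claim. Call an arm *perfect at $t$* if its first $t$ rewards are all one. This happens with probability $\theta_t$, independently across arms. By Chernoff's inequality, outside a negligible event:

- for every $t\le\bar t$, the number of arms of $[n^-]$ perfect at $t$ is at least $M+1$ and less than $n\theta_t$;
- if $n^+<K$, more than $n\theta_{t^*}$ arms of $[n^+]$ are perfect at $t^*$.

**Early stages.** We claim that while $t_j\le\bar t$, NSAR only rejects, and never rejects a currently perfect arm of $[n^-]$. Inductively, at least $M+1$ perfect arms are active, so $y_1=y_{M+1}=1$. The stage thus rejects the arm of largest index among those with the lowest empirical mean. If that arm were perfect and in $[n^-]$, all $j$ active arms would be too. This would give $j<n\theta_{t_j}$, contradicting (9).

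If $n^+<K$, then $(A/t^*)^{1/p}=n\theta_{t^*}$, and fewer than this many arms survive the stages with $t_j\le t^*$. So some arm of $[n^+]$ is rejected while perfect. At that moment every active arm is perfect and belongs to $[n^+]$.

Hence only arms of $[n^+]$ survive the early stages, which is also trivially true if $n^+=K$. The top set is uniformly distributed, so $\mathbb P(\mathcal S)\le(n^+/K)^M$ up to a negligible term.

**Late stages.** Put $x_i=1-\mu_i$, with order statistics $x_{(1)}<x_{(2)}<\cdots$. Their distribution function satisfies $F(y)\sim\kappa y^b$ as $y\downarrow0$ for some $\kappa>0$, and hence $F(y)\le Cy^b$.

The event that all top arms lie in $[n^-]$ has probability $(1+o(1))(n^-/K)^M$ and is independent of the order statistics. Given this event, the following hold with probability $1-O(\epsilon)-o(1)$.

1. The top arms are perfect at $\bar t$, because $\bar t\,x_{(M)}\to0$ in probability.
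2. We have $x_{(M)}\le(1-\epsilon)x_{(M+1)}$. Indeed, given $x_{(M+1)}=y$, this has probability $(F((1-\epsilon)y)/F(y))^M$, which tends to $(1-\epsilon)^{bM}$ as $y\downarrow0$.
3. For every $y$, at most $Cny^b/\epsilon$ bad arms of $[n^+]$ have $x_i\le y$. Given the top arms and their means, the other $x_i$ are independent with a common continuous distribution function at most $F$, so Fact 4 applies.

By item 1, the early stages are correct. Consider a stage with $t=t_j>\bar t$ and no earlier mistake, and let $X$ be the largest active $x_i$. At least $j/(M+1)$ active arms are bad. Item 3 and (9) give $X\ge c_0t^{\gamma-1}$, where $c_0>0$ depends on $\epsilon$. Item 2 shows that the active range satisfies $R\ge\epsilon X$.

By Bernstein's inequality, the bound
$$|\hat\mu_{i,t}-\mu_i|\le\frac\epsilon7\max\{x_i,c_0t^{\gamma-1}\}$$
fails with probability at most $2e^{-ct^\gamma}$. The union of these failures over all $i$ and all $t>\bar t$ is negligible. Outside it, Lemma 5 shows that every late stage is correct. Therefore
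$$\mathbb P(\mathcal S)\ge(1-O(\epsilon)-o(1))(n/K)^M.$$
Letting $\epsilon\downarrow0$ completes the proof. ∎
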